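# Cox Regression in Nearly Linear Time via Multiscale Risk-Set Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating the Cox partial likelihood of $N$ records with $d$ covariates takes about $Nd$ operations. Known guarantees for maximizing it also pay for conditioning, risk-weight dispersion, a power of the accuracy, or a further power of $d$. We show that none of these costs is necessary when $N\ge d^2$. A randomized algorithm minimizes the full Cox objective to accuracy $\varepsilon$ in $\widetilde O((Nd+d^3)\ell)$ arithmetic operations, where $\ell$ is logarithmic in $1/\varepsilon$ and in the size and scale of the problem. The bound holds for every data set, without curvature or risk-set assumptions. It allows Breslow and Efron ties, strata, delayed entry, piecewise constant time-varying covariates and elastic-net penalties. The term $Nd$ is necessary. The method groups neighboring risk sets at all scales and uses the groups to eliminate the normalizer variables from an interior-point step, so grouping causes no bias. The same bound holds for all LogSumExp objectives of small width.

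## 1 Introduction

The problem behind this paper is the cost of fitting the Cox model (Cox, 1972) to a large data set. After sorting, cumulative sums give the partial likelihood and its gradient in $O(Nd)$ operations. Guarantees for maximizing it are much weaker. First-order methods need a number of passes that grows with a condition number. A single classical Newton step costs $Nd^2+d^3$.

Iashchinskaia and Gladin (2026) attack this cost with updates that touch two subjects at a time. They attach auxiliary variables to the LogSumExp normalizers and share one variable within each group of neighboring failures. After $T$ updates of cost $O(d)$, their mean squared distance from the full Cox solution is $O((\log T/T)^{4/5})$. This certifies the accuracy needed for inference once $T\gg N^{5/4}\log N$. The result assumes uniform curvature and risk sets that contain a fixed fraction of the sample, and its constants can be exponential in the range of the linear predictor. They leave open both time-varying covariates and an end-to-end advantage over full-pass solvers.

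We determine the arithmetic cost of high-accuracy Cox regression, up to logarithmic factors, whenever $N\ge d^2$. We also start from auxiliary variables and groups, but we keep every auxiliary variable. A group of consecutive risk sets interacts with the rest of the problem through only a few of them. The others can be eliminated exactly, and the elimination can be updated cheaply when one subject's weight changes.

The paper makes three contributions.

- We solve convex programs with $d$ dense variables and any number of auxiliary variables of small width. The time is nearly linear in the size of the dense part, plus $d^3$.
- We deduce that every Cox regression can be solved in $\widetilde O((Nd+d^3)\ell)$ operations, and that $\Omega(Nd)$ operations are necessary.
- Under local curvature, the same work reproduces the Cox estimator to any fixed inverse power of $N$.

Section 3 states the general results, and Section 4 applies them to Cox regression. All proofs are in the appendix.

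## 2 Related work

**Scalable Cox optimization.** Coordinate descent exploits nested risk sets through full passes (Simon et al., 2011). Achab et al. (2015) combine variance reduction with MCMC under strong convexity. Subsampling approximates the full estimator asymptotically (Zhang et al., 2024), while mini-batch partial likelihood has a different minimizer (Zeng et al., 2024). Among general methods, cutting planes give the condition-free bound $\widetilde O((Nd^2+d^3)\ell)$ (Jiang et al., 2020). We know of no earlier condition-free bound for Cox regression with leading term $Nd$.

**Tall dense programs.** Linear programs with $n$ constraints and $d$ variables can be solved in time $\widetilde O(nd+d^3)$ (van den Brand et al., 2020a) and $\widetilde O(nd+d^{2.5})$ (van den Brand et al., 2021). Liu et al. (2025) obtain $\widetilde O(nd+d^6\sqrt n)$ for sums of losses that each involve a constant number of linear forms. A Cox term can involve all $N$ subjects. Splitting the terms adds on the order of $N$ coupled variables, which these bounds would count in $d$.

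**Programs of small treewidth.** For treewidth $\tau$, Dong et al. (2021) obtain time $\widetilde O(n\tau^2)$. Gu and Song (2022) improve this to $\widetilde O(n\tau^{(\omega+1)/2})$ for linear programs, where $\omega$ is the matrix multiplication exponent. Dense covariates force $\tau$ to be at least of order $d$. Our general theorem charges separately for the dense variables and for the width of the others.

**Techniques we build on.** The hyperbolic-cosine potential and lazily updated weights come from Cohen et al. (2021), and their use with general barriers from Lee et al. (2019). Sampled steps with a correction for infeasibility, and sampling through sketches, follow van den Brand et al. (2020b, 2021). Estimating leverage scores from the preceding iteration follows Lee and Sidford (2015). Our implicit iterates are related to the multiscale representation of Dong et al. (2021), and our basis resembles the wavelet-like bases of Alpert et al. (1993). The new step is to sample in a multiscale basis of the *orthogonal complement* of the auxiliary columns.

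## 3 LogSumExp objectives of small width

We count exact real arithmetic operations. Comparisons, square roots, $\exp$, $\log$, and uniform or Gaussian draws also have unit cost. The notation $\widetilde O$ hides powers of the logarithms of the dimensions and of $\ell$.

Consider the program

$$
\min_{\beta\in\mathbb R^d,\;u}\ \sum_{j=1}^n c_j^\top s_j
\quad\text{subject to}\quad
s=s^0+B\beta+Cu,\qquad s_j\in K_j\quad(1\le j\le n). \tag{1}
$$

Here $n\ge2$, each block $s_j$ has at most three coordinates, and $[B\ C]$ has full column rank. Each $K_j$ is compact and convex. It has a $\nu$-self-concordant barrier $\phi_j$, with $\nu=O(1)$, whose gradient and Hessian cost $O(1)$ operations. For a given $\Omega\ge1$, assume that $\|c_j\|\le\Omega$, that $\operatorname{diam}K_j\le\Omega$, and that $K_j$ contains the ball of radius $1/\Omega$ around $s_j^0$.

The matrix $B$ is arbitrary, and $C$ is given by its nonzero entries. The *lifetime* of an auxiliary variable $u_k$ is the smallest interval of indices containing all blocks in which it appears. The program has *width* $w\ge1$ if no index lies in more than $w$ lifetimes.

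**Theorem 3.1.** *Let $0<\varepsilon<1$ and $\ell=\log(2n\Omega/\varepsilon)$. With probability at least $1-1/n$, a randomized algorithm returns the $\beta$-component of a feasible point of (1) whose value is within $\varepsilon$ of the minimum. It uses*

$$
\widetilde O\big((w^4nd+d^3)\,\ell\big)
$$

*operations. With classical matrix multiplication, the same holds with $d^4$ in place of $d^3$.*

The algorithm takes about $\sqrt n\,\ell$ iterations, so a typical iteration can afford to touch only about $\sqrt n$ blocks. The difficulty is that, once the auxiliary variables are projected out, reweighting one block can change every row of the design. Lemma A.1 constructs an orthonormal basis in which only $O(w\log n)$ rows change. Sampling these rows spreads noise over whole groups of blocks. Orthonormality keeps that noise small in every coordinate (Lemma A.5).

We next describe the objectives to which we apply the theorem. Put $U_0=0$, and call a function $x^\top\beta+\alpha+U_k(\beta)$ a *term of index $k$*. A *LogSumExp circuit* consists of gates

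$$
U_k=\log\big(e^{T_k}+e^{T_k'}\big),\qquad k=1,2,\dots,
$$

where $T_k,T_k'$ are terms of index less than $k$, together with output terms $O_i$. The gates and outputs are listed in some order. The lifetime of a gate is the smallest interval of that list containing the gate and all its uses. Width is defined as before.

**Corollary 3.2.** *Consider a circuit of width $w$ with at most $n$ gates and outputs, whose terms satisfy $\|x\|,|\alpha|\le X$. Let $X,R\ge1$, $\lambda,\lambda_1\ge0$, $p_i\in[0,1]$, and $\ell=\log(2ndXR(1+\lambda+\lambda_1)/\varepsilon)$. Then*

$$
J(\beta)=\frac\lambda2\|\beta\|^2+\lambda_1\|\beta\|_1+\sum_ip_iO_i(\beta)
$$

*can be minimized over $\|\beta\|\le R$ to accuracy $\varepsilon$, with the probability and operation count of Theorem 3.1.*

For example, a weighted sum of LogSumExp functions of affine scores has constant width, whatever the sizes of the sums.

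## 4 Cox regression with multiscale groups

### 4.1 The Cox objective as a circuit

Consider $N\ge2$ records. Record $j$ has an observation interval $(y_j^-,y_j]$, an event indicator $\Delta_j$, and covariates $x_j\in\mathbb R^d$. Let $\mathcal E=\{j:\Delta_j=1\}$ and $m=|\mathcal E|\ge1$. For $i\in\mathcal E$, define the risk set and the tied failures by

$$
\mathcal R_i=\{j:y_j^-<y_i\le y_j\},\qquad
\mathcal D_i=\{j\in\mathcal E:y_j=y_i\}.
$$

Given $\theta_i\in[1/N,1]$, the objective is

$$
\mathcal L(\beta)=\frac\lambda2\|\beta\|^2+\lambda_1\|\beta\|_1
+\frac1m\sum_{i\in\mathcal E}\left[\log\Big(\sum_{j\in\mathcal R_i\setminus\mathcal D_i}e^{\beta^\top x_j}
+\theta_i\sum_{j\in\mathcal D_i}e^{\beta^\top x_j}\Big)-\beta^\top x_i\right]. \tag{2}
$$

Taking $\theta_i=1$ gives Breslow's convention. Letting $\theta_i$ run through $1/|\mathcal D_i|,2/|\mathcal D_i|,\dots,1$ within each tie gives Efron's. A subject whose covariates change contributes one record for each interval of constancy. Strata are obtained by shifting their times to disjoint ranges. With distinct failures, no delayed entry and $\lambda_1=0$, (2) is the objective of Iashchinskaia and Gladin up to an additive constant.

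**Proposition 4.1.** *The summands in (2) are the outputs of a LogSumExp circuit of size $O(N\log N)$ and width $O(\log N)$. The circuit can be built in $\widetilde O(Nd)$ operations.*

### 4.2 End-to-end computational cost

Let $\mathcal B=\{\beta:\|\beta\|\le R\}$ and $\|x_j\|\le X$, where $R,X\ge1$.

**Theorem 4.2.** *Let $0<\varepsilon<1$, $\lambda,\lambda_1\ge0$, and $\ell=\log(2NdXR(1+\lambda+\lambda_1)/\varepsilon)$. For every data set, with probability at least $1-1/N$, a randomized algorithm returns $\widetilde\beta\in\mathcal B$ such that*

$$
\mathcal L(\widetilde\beta)\le\min_{\mathcal B}\mathcal L+\varepsilon .
$$

*It uses $\widetilde O((Nd+d^3)\ell)$ operations, or $\widetilde O((Nd+d^4)\ell)$ with classical matrix multiplication.*

The design may be singular, risk sets may be singletons, and risk weights may differ by a factor $e^{2XR}$. The radius enters only through $\log R$, so a crude bound on an unconstrained minimizer suffices to approximate the unconstrained minimum.

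**Proposition 4.3.** *Let $X=R=1$, $\lambda=\lambda_1=0$ and $\varepsilon\le1/(2N)$. An algorithm that reaches accuracy $\varepsilon$ with probability at least $2/3$ on every data set must read more than $(N-1)d/4$ covariate entries in the worst case.*

Thus, for $N\ge d^2$, polynomially bounded scales and $\varepsilon=N^{-k}$ with fixed $k\ge2$, the arithmetic complexity of Cox regression is $\widetilde\Theta(Nd)$.

### 4.3 Statistical equivalence

Now let the data vary with $N$, take $\lambda=\lambda_1=0$, and let $\widehat\beta_N$ minimize the objective $\mathcal L_N$ on $\mathcal B$.

**Corollary 4.4.** *Fix $k\ge a\ge1$ and suppose $X,R\le N^a$. Assume that, with probability tending to one, $\nabla^2\mathcal L_N\succeq N^{-a}I$ within distance $N^{-a}$ of $\widehat\beta_N$. Then $\widetilde O(Nd+d^3)$ operations produce $\widetilde\beta_N$ with*

$$
\Pr\{\|\widetilde\beta_N-\widehat\beta_N\|\le N^{-k}\}\to1 .
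$$

*In particular, for fixed $d$, any limit law of $\sqrt N(\widehat\beta_N-\beta_0)$ is also that of $\sqrt N(\widetilde\beta_N-\beta_0)$.*

When $N\ge d^2$, this is the work of $\widetilde O(N)$ vector operations. The guarantee for grouped softplus needs more than $N^{5/4}$ of them for first-order equivalence alone.

## 5 Limitations and conclusion

On tall dense data, fitting the Cox model to high accuracy costs as much as reading the covariates, up to logarithmic factors. Conditioning and risk-weight heterogeneity do not affect this bound.

The result concerns exact arithmetic, and we have not analyzed rounding errors. The logarithmic factors are large, and we make no claim about practical speed. The algorithm needs random access to $\widetilde O(Nd+d^2)$ numbers, so it does not replace stochastic gradient methods when memory is small or low accuracy suffices. It does not exploit sparse covariates. We do not claim that the term $d^3$ is optimal. Nonlinear predictors and continuously varying covariates are not covered.

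## Appendix A. Programs of small width

This appendix proves Theorem 3.1. It constructs two data structures, defines the iteration, and shows that the iterates stay near the central path.

### A.1 Conventions and barrier inequalities

Full column rank gives $d\le3n$, and we may assume $w\le3n$. Set

$$
\chi=\lceil C_0\log(n\ell)\rceil,\qquad \eta=\chi^{-3},\qquad
\sigma=\chi^{-4}n^{-1/2},\qquad L=\chi^8 .
$$

The constant $C_0$ is chosen last and is sufficiently large. Constants in $O(\cdot)$ do not depend on it. An event is *negligible* if its probability is at most $(n\ell\chi)^{O(1)}e^{-c\chi}$ for an absolute $c>0$. A union of $(n\ell\chi)^{O(1)}$ such events is negligible, and has probability at most $1/n$ for large $C_0$.

Write $M\approx_\theta M'$ if $e^{-\theta}M'\preceq M\preceq e^\theta M'$, and let $\|x\|_M^2=x^\top Mx$. For a barrier $\phi$ on $K$ and $s\in\operatorname{int}K$, let $\|h\|_s=\|h\|_{\nabla^2\phi(s)}$, with dual norm $\|\cdot\|_s^*$. We use three standard facts (Nesterov, 2004, §§4.1–4.2), where $\rho=\|h\|_s$.

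- **(B1)** If $\rho<1$, then $s+h\in\operatorname{int}K$ and $(1-\rho)^2\nabla^2\phi(s)\preceq\nabla^2\phi(s+h)\preceq(1-\rho)^{-2}\nabla^2\phi(s)$.
- **(B2)** $\|\nabla\phi(s)\|_s^*\le\sqrt\nu$, and $\nabla\phi(s)^\top h\le\nu$ if $s+h\in K$.
- **(B3)** $(\nabla\phi(s+h)-\nabla\phi(s))^\top h\ge\rho^2/(1+\rho)$ if $s+h\in\operatorname{int}K$.

Suppose $s+h\in K$. Then (B2) gives $\nabla\phi(s+h/2)^\top h\le2\nu$. Also, (B3) gives $(\nabla\phi(s+h/2)-\nabla\phi(s))^\top h\ge\rho^2/(2+\rho)\ge\rho-2$. Hence

$$
\nabla\phi(s)^\top h+\|h\|_s\le2\nu+2 . \tag{3}
$$

For the sets in (1), (B1) and (B2) also imply

$$
\|x\|_{s_j}^*\le\Omega\|x\|,\qquad \|\nabla\phi_j(s_j^0)\|\le\nu\Omega . \tag{4}
$$

### A.2 Eliminating auxiliary variables group by group

Split $\{1,\dots,n\}$ recursively into halves, and call the intervals in the resulting binary tree *groups*. Let $D=\operatorname{diag}(D_1,\dots,D_n)$ be invertible and block diagonal.

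**Lemma A.1.** *There is an orthonormal basis $\{\psi_a:a\in\mathcal A\cup\mathcal Z\}$ of the space of vectors $s$ such that $\{\psi_a:a\in\mathcal A\}$ spans the range of $DC$. Each basis vector is attached to a group and vanishes outside it. At most $4w$ vectors are attached to each group. Moreover:*

1. *A representation of the basis, and the coefficients of $O(d)$ given vectors, can be computed in $\widetilde O(w^3nd)$ operations.*
2. *In $\widetilde O(w^3d)$ operations one can read block $j$ of these vectors, replace those blocks and $D_j$, and update the representation. Only basis vectors and coefficients attached to groups containing $j$ are accessed or changed.*
3. *Given $a$, one can draw $j$ with probability $\|\psi_{a,j}\|^2$ in $\widetilde O(w^2)$ operations, where $\psi_{a,j}$ is block $j$ of $\psi_a$.*

*Proof.* Let $y^k$ be column $k$ of $DC$, and let $P_V$ denote orthogonal projection onto $V$. Call $k$ *active* at a group $I$ if its lifetime meets $I$ and is not contained in a child of $I$. An active variable is *internal* if its lifetime is contained in $I$, and *exiting* otherwise. An exiting lifetime contains an endpoint of $I$, so there are at most $2w$ of them. An internal lifetime contains the last index of the left child, or the only index if $I$ is a leaf. There are at most $w$ of these.

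We define subspaces from the leaves upward. At a leaf, $V_I$ is the coordinate space of the block. If $I$ has children $I',I''$, put $V_I=W_{I'}\oplus W_{I''}$. Decompose orthogonally

$$
V_I=A_I\oplus W_I\oplus Z_I ,
$$

where $A_I$ is spanned by the vectors $P_{V_I}y^k$ for internal $k$, and $A_I\oplus W_I$ by those for all active $k$. Then $\dim W_I\le2w$ and $\dim V_I\le4w$. At the root $W_I=0$, so the whole space is the orthogonal sum of all $A_I$ and $Z_I$. Choose orthonormal bases of these subspaces, indexed by $\mathcal A$ and $\mathcal Z$ respectively.

Let $\bar A_I$ be the sum of $A_J$ over groups $J\subseteq I$. We claim that:

- $\bar A_I$ is spanned by the columns whose lifetimes lie in $I$;
- the restriction $y^k|_I$ of every column lies in $\bar A_I\oplus W_I$.

Both claims hold at a leaf. At any other group, the second claim for the children gives

$$
y^k|_I-P_{V_I}y^k\in\bar A_{I'}\oplus\bar A_{I''}.
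$$

Together with the first claim for the children, this proves the first claim for $I$. It also proves the second for active $k$. An inactive column vanishes on $I$ or belongs to $\bar A_{I'}$ or $\bar A_{I''}$, which completes the induction. At the root, the first claim identifies the range of $DC$.

Each group stores the coordinates of $P_{W_I}y^k$ for its exiting variables. It also stores the orthogonal matrix $Q_I$ that converts coordinates in $V_I$ to coordinates in $A_I\oplus W_I\oplus Z_I$. These are computed from the children's data in $O(w^3)$ operations. Applying the matrices $Q_I$ upward gives the coefficients of a vector, which proves part 1.

For part 2, apply $Q_I^\top$ along the path from the root to $j$. For each stored vector $x$, this recovers $x_j$ and the coordinates of $P_{W_J}x$ for every sibling $J$ of the path. These coordinates and the subspaces below $J$ do not depend on block $j$. Make the replacement and recompute upward along the path.

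For part 3, start at the group to which $\psi_a$ is attached. Its restrictions to the two children lie in $W_{I'}$ and $W_{I''}$, so their norms can be read from their coordinates. Choose a child with probability proportional to the squared norm, and repeat. ∎

At most $\bar w:=4w(\lceil\log_2n\rceil+1)$ basis vectors are nonzero on any block. Define $b_a=B^\top D^\top\psi_a$ for $a\in\mathcal Z$ and $b_a=0$ for $a\in\mathcal A$. The matrix $S=\sum_ab_ab_a^\top$ satisfies

$$
v^\top Sv=\min_u\|D(Bv+Cu)\|^2 . \tag{5}
$$

Thus $S$ is positive definite, and it is a monotone, positively homogeneous function of $D^\top D$.

### A.3 Sampling rows

**Lemma A.2.** *Vectors $x_a\in\mathbb R^d$ in $O(wn)$ slots can be stored with $\widetilde O(d)$ operations per insertion or change, so that a query $v$ returns the nonzero values among independent counts*

$$
Y_a\sim\operatorname{Poisson}\big((x_a^\top v)^2\big)
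$$

*in $\widetilde O\big(d+d\sum_a(x_a^\top v)^2\big)$ operations. More precisely, any algorithm making $(n\ell\chi)^{O(1)}$ adaptive calls can be coupled with one that uses exact Poisson draws. Outside a negligible event, the two runs agree and these operation bounds hold.*

*Proof.* Place the slots at the leaves of a complete binary tree, whose height is at most $\chi$. Draw independent vectors $\pi_a\sim\mathcal N(0,\chi^{-4}I)$ in dimension $\chi^4$. Node $J$ stores $\sum_{a\in J}\pi_ax_a^\top$. For a query $v$, put

$$
m_J=\sum_{a\in J}(x_a^\top v)^2,\qquad
\widehat m_J=\Big\|\sum_{a\in J}\pi_ax_a^\top v\Big\|^2 .
$$

Call the query *accurate* if $\widehat m_J\approx_{1/\chi}m_J$ for all $J$. If the query and the stored vectors are independent of the $\pi_a$, chi-square tail bounds make inaccuracy negligible.

Set $\bar m_J=m_J$ at a leaf, and $\bar m_J=e^{2h/\chi}\widehat m_J$ at a node of height $h\ge1$. For an accurate query, $\bar m_J$ is at least the sum of its children's values, and $\bar m_{\rm root}\le e^3m_{\rm root}$. Start a $\operatorname{Poisson}(\bar m_{\rm root})$ number of particles at the root. A particle at $J$ moves to a child $J'$ with probability $\bar m_{J'}/\bar m_J$, and is discarded with the remaining probability. By Poisson thinning, the leaf counts have exactly the required law. Each particle costs $\widetilde O(d)$, and there are $O(m_{\rm root}+\chi)$ particles outside a negligible event.

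Given the $\pi_a$ and the history, an accurate query therefore has the exact output law. So the two runs can be coupled to agree until the first inaccurate query. The exact run is independent of the $\pi_a$, and a union bound over its queries finishes the proof. ∎

From now on we analyze the run with exact draws.

**Lemma A.3.** *Let $Y_a\sim\operatorname{Poisson}(\mu_a)$ be independent, with $\mu_a\ge\frac L2b_a^\top S^{-1}b_a$. Outside a negligible event, $\sum_a(Y_a/\mu_a)b_ab_a^\top\approx_\eta S$, where terms with $b_a=0$ are omitted.*

*Proof.* Consider independent positive semidefinite $d\times d$ matrices of norm at most $2/L$ whose sum has mean $I$. By the matrix Chernoff bound (Tropp, 2012), the sum is within $\eta/2$ of $I$ except with probability $2de^{-L\eta^2/24}$. Approximate each $Y_a$ in total variation by a binomial variable with the same mean. Then apply the bound to Bernoulli multiples of $S^{-1/2}b_ab_a^\top S^{-1/2}/\mu_a$, and use $L\eta^2=\chi^2$. ∎

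### A.4 The path-following method

The state contains $\beta$, $s$, a dual vector $z$, the residual $r=B^\top z$, a scalar $t>0$ and a cost vector $\gamma$. The centering error of block $j$ is

$$
e_j=t(\gamma_j+z_j)+\nabla\phi_j(s_j).
$$

Start with $\beta=0$, $s=s^0$, $z=0$, $t=1$ and $\gamma_j=-\nabla\phi_j(s_j^0)$, so that $e=0$.

**Schedule.** Each iteration multiplies $t$ by $e^{-\sigma}$ until $t\le\sigma/\Omega^2$. At that moment $\gamma$ is replaced by $c$. Later iterations multiply $t$ by $e^\sigma$, and the method stops when $t\ge(2\nu+2)n/\varepsilon$. The number of iterations is $T=O(\chi^5\ell\sqrt n)$.

**Refreshing a block.** Let $f(x)=\cosh(\chi^2\|x\|)$. Direct differentiation gives

$$
\|\nabla f\|\le\chi^2f,\qquad \|\nabla^2f\|\le\chi^4f,\qquad
f(x')\le e^{\chi^2\|x'-x\|}f(x). \tag{6}
$$

To *refresh* block $j$, compute

$$
D_j^\top D_j=\nabla^2\phi_j(s_j),\qquad
\bar e_j=D_j^{-\top}e_j,\qquad
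f_j=f(\bar e_j),\qquad
g_j=-\chi^{-2}\nabla f(\bar e_j).
$$

These values stay fixed until the next refresh of $j$. All blocks are refreshed initially. Put

$$
G=\Big(\sum_jf_j^2\Big)^{1/2},\qquad \tau=\eta/G,\qquad \widehat g_a=\psi_a^\top g .
$$

Since $\|g_j\|^2=f_j^2-1$, we have $\|g\|^2=G^2-n$ and $G\ge\sqrt n$. The method also keeps a matrix $F$ such that $FF^\top$ approximates $S^{-1}$.

**One iteration.**

1. Compute $\xi=tr+\tau\sum_a\widehat g_ab_a$ and $v=FF^\top\xi$.
2. For $a\in\mathcal Z$, draw independent $Y_a\sim\operatorname{Poisson}(\mu_a)$ with
$$\mu_a=L\big\{\|F^\top b_a\|^2+\sqrt n\,(b_a^\top v)^2+n^{-1/2}\big\}.$$
3. Define
$$p=\sum_{a\in\mathcal A}\tau\widehat g_a\psi_a+\sum_{a\in\mathcal Z}(b_a^\top v)\psi_a,\qquad
q=\sum_{a\in\mathcal Z}\Big(\tau\widehat g_a-\frac{Y_a}{\mu_a}b_a^\top v\Big)\psi_a .$$
Add $v$ to $\beta$, $D^{-1}p$ to $s$, and $D^\top q/t$ to $z$. Then advance the schedule.
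4. For each $a$, draw an independent Poisson number of marks with mean $\bar wL\sqrt n\{\tau^2\widehat g_a^2+(b_a^\top v)^2\}$. Send each mark independently to block $j$ with probability $\|\psi_{a,j}\|^2$. After all marks are placed, refresh the marked blocks. In every $\lfloor\sqrt n\rfloor$-th iteration, refresh all blocks.
5. Update $F$ as in Lemma A.7.

Appendix A.7 explains how to perform Step 3 without writing out $p$ and $q$. The $\mathcal Z$-coefficients of $p-DBv$ vanish, so $s-s^0-B\beta$ stays in the range of $C$. The $\mathcal A$-coefficients of $q$ vanish, so $C^\top z=0$ throughout. Finally,

$$
p+q=\tau g+\zeta,\qquad
\zeta=\sum_{a\in\mathcal Z}\Big(1-\frac{Y_a}{\mu_a}\Big)(b_a^\top v)\psi_a . \tag{7}
$$

Given the current state, $p$ is deterministic and $\zeta$ has mean zero.

### A.5 Invariants

Let $\delta_j=\max\{\|p_j\|,\tau\|g_j\|\}$. A state between iterations is *good* if the following hold for all $j$.

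- **(G1)** $s_j\in\operatorname{int}K_j$ and $\|e_j\|_{s_j}^*\le1/\chi$.
- **(G2)** The sum of $\delta_j$ over the iterations since the last refresh of $j$ is at most $\eta$.
- **(G3)** The sum of $\zeta_j$ over any window of at most $\sqrt n$ consecutive completed iterations has norm at most $\eta$.
- **(G4)** $t\|r\|_{S^{-1}}\le\eta$.
- **(G5)** $F^\top SF\approx_{1/\chi}I$.

The initial state satisfies (G1)–(G4). For the analysis, stop the run at the first state that is not good. Primes denote values after Step 3.

**Lemma A.4.** *In every executed iteration, $\|v\|_S\le3\eta$, $\|p\|\le4\eta$, and $s_j'\in\operatorname{int}K_j$. On the segment $[s_j,s_j']$ we have $\nabla^2\phi_j\approx_{O(\eta)}D_j^\top D_j$. The values of $S$ before and after Step 4 are related by $\approx_{O(\eta)}$. Furthermore,*

$$
D_j^{-\top}e_j=\bar e_j+O(\eta), \tag{8}
$$

*and, if $\|\zeta_j\|\le\eta$,*

$$
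D_j^{-\top}(e_j'-e_j)=\tau g_j+\zeta_j+O(\eta\|p_j\|+\sigma). \tag{9}
$$

*Proof.* Since $\|\sum_a\widehat g_ab_a\|_{S^{-1}}\le\|g\|$, condition (G4) gives $\|\xi\|_{S^{-1}}\le2\eta$. Then (G5) gives $\|v\|_S\le3\eta$, and $\|p\|\le\tau\|g\|+\|v\|_S\le4\eta$. By (G2), the segment $[s_j,s_j']$ lies within local distance $5\eta$ of the point at which $j$ was last refreshed. The claims about interiority, Hessians and $S$ follow from (B1) and (5).

For (9), write

$$
e_j'-e_j=D_j^\top q_j+\{\nabla\phi_j(s_j')-\nabla\phi_j(s_j)\}
+(t'/t-1)\,t(\gamma_j+z_j')+t'(\gamma_j'-\gamma_j),
$$

and multiply by $D_j^{-\top}$. Integrating the Hessian turns the second term into $p_j+O(\eta\|p_j\|)$. In the third term,

$$
t(\gamma_j+z_j')=e_j-\nabla\phi_j(s_j)+D_j^\top q_j,
$$

so that term contributes $O(\sigma)$ by (G1), (B2) and (7). The fourth term is nonzero only when the cost changes. Then $t'\le\sigma/\Omega^2$, and it contributes $O(\sigma)$ by (4). Now (7) gives (9).

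By (G3), equation (9) held in all earlier iterations. Sum it over the at most $\sqrt n$ iterations since the last refresh of $j$. Conditions (G2) and (G3), with $\sigma\sqrt n\le\eta$, give (8). ∎

**Lemma A.5.** *The event that some iteration violates (G2), (G3) or (G4) is negligible. Given the current state, $\mathbb E\|\zeta_j\|^2\le3/(L\sqrt n)$.*

*Proof.* *Condition (G2).* The number of marks on block $j$ is conditionally Poisson with mean

$$
\bar wL\sqrt n\sum_a\{\tau^2\widehat g_a^2+(b_a^\top v)^2\}\|\psi_{a,j}\|^2\ \ge\ L\sqrt n\,\delta_j^2 .
$$

The inequality is Cauchy–Schwarz, since at most $\bar w$ terms are nonzero. Fix $j$ and a starting iteration. Counting from that iteration, the process

$$
\mathbf 1\{j\text{ has not been marked}\}\exp\Big(L\sqrt n\sum\delta_j^2\Big)
$$

is a nonnegative supermartingale with initial value one. A violation of (G2) gives a window of at most $\sqrt n$ unmarked iterations with $\sum\delta_j>\eta$. On this window $\sqrt n\sum\delta_j^2>\eta^2$, so the corresponding supermartingale exceeds $e^{\chi^2}$. Apply the maximal inequality and a union bound over blocks and starting iterations.

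*Condition (G3).* Fix a scalar coordinate $k$. That coordinate of $\zeta$ is $\sum_a(\mu_a-Y_a)\alpha_a$, where $\alpha_a=(b_a^\top v)\psi_a(k)/\mu_a$. We have $\mu_a\ge2L|b_a^\top v|$ and $\mu_a\ge L\sqrt n(b_a^\top v)^2$. Orthonormality gives $\sum_a\psi_a(k)^2\le1$. Hence

$$
|\alpha_a|\le\frac1{2L},\qquad \sum_a\mu_a\alpha_a^2\le\frac1{L\sqrt n}.
$$

This proves the variance bound. For $|\theta|\le L$, the conditional log moment generating function is

$$
\sum_a\mu_a(e^{-\theta\alpha_a}-1+\theta\alpha_a)\le\frac{\theta^2}{L\sqrt n}.
$$

Iterate this over a window and take $\theta=\pm L\eta/4$. The window sum exceeds $\eta/2$ in absolute value with probability at most $2e^{-\chi^2/16}$. A block has at most three coordinates, so a union bound proves the claim.

*Condition (G4).* We have $tr'=\xi-\widetilde SFF^\top\xi$, where $\widetilde S=\sum_a(Y_a/\mu_a)b_ab_a^\top$. By (G5), $FF^\top\approx_{1/\chi}S^{-1}$. Lemma A.3 therefore gives $\widetilde S\approx_\eta S$ outside a negligible event. In that case

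$$
t\|r'\|_{S^{-1}}\le
\big\|I-(S^{-1/2}\widetilde SS^{-1/2})(S^{1/2}FF^\top S^{1/2})\big\|\,\|\xi\|_{S^{-1}}
=O(\eta/\chi).
$$

The subsequent changes of $t$ and $S$ multiply this by at most two, so (G4) is preserved. ∎

**Lemma A.6.** *The event that some iteration violates (G1) is negligible.*

*Proof.* Let $\Phi=\sum_j\cosh(\chi^2\|e_j\|_{s_j}^*)$. Refreshes do not change $\Phi$. Fix an executed iteration and put

$$
x_j=D_j^{-\top}e_j,\qquad
M_j=\big(D_j\nabla^2\phi_j(s_j)^{-1}D_j^\top\big)^{1/2}.
$$

Then $\|e_j\|^*_{s_j}=\|M_jx_j\|$. Lemma A.4 gives $M_j=I+O(\eta)$ and $M_jx_j=\bar e_j+O(\eta)$. Since $\chi^2\eta=1/\chi$, (6) shows that $f=(1+O(1/\chi))f_j$ within distance $O(\eta)$ of $\bar e_j$. It also gives

$$
M_j\nabla f(M_jx_j)=-\chi^2g_j+O(\chi f_j). \tag{10}
$$

Suppose $\|\zeta_j\|\le\eta$. By (9) and (G1), $\|e_j'\|_{s_j}^*=O(1/\chi)$. By (B1), moving to $s_j'$ multiplies the dual norm by at most $1+O(\|p_j\|)$. Using (9) again,

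$$
\|e_j'\|^*_{s_j'}\le\|M_j(x_j+\tau g_j+\zeta_j)\|+O(\|p_j\|/\chi+\sigma).
$$

Taylor's theorem and (6) now yield, for a constant $C_1\ge2$,

$$
\begin{aligned}
\cosh(\chi^2\|e_j'\|^*_{s_j'})\le{}&f(M_jx_j)+\langle M_j\nabla f(M_jx_j),\tau g_j+\zeta_j\rangle\\
&+C_1f_j\big\{\chi^4\|\tau g_j+\zeta_j\|^2+\chi\|p_j\|+\chi^2\sigma\big\}.
\end{aligned}\tag{11}
$$

The right side is nonnegative for *every* value of $\zeta_j$. Indeed, with $\alpha=\chi^2\|\tau g_j+\zeta_j\|$, it is at least $f_j(\frac12-2\alpha+2\alpha^2)\ge0$. We may therefore bound the expectation of the left side on the event $\{\max_j\|\zeta_j\|\le\eta\}$ by the full expectation of the right side.

Sum over $j$ and use $\mathbb E\zeta=0$. The leading part of (10) contributes

$$
-\chi^2\tau\|g\|^2=-\frac{G-n/G}{\chi}\le-\frac{G-\sqrt n}{\chi}.
$$

Up to constants, the remaining contributions are bounded by

$$
\chi\tau\sum_jf_j\|g_j\|\le\chi\eta G,\qquad
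\chi^4\tau^2\sum_jf_j\|g_j\|^2\le\chi^4\eta^2G,\qquad
\chi^4\sum_jf_j\mathbb E\|\zeta_j\|^2\le\frac{3\chi^4G}{L},
$$

$$
\chi\sum_jf_j\|p_j\|\le4\chi\eta G,\qquad
\chi^2\sigma\sum_jf_j\le\chi^2\sigma\sqrt n\,G .
$$

Each is $O(G/\chi^2)$. For large $C_0$ it follows that, given the current state,

$$
\mathbb E\big[\Phi'\,\mathbf 1\{\max_j\|\zeta_j\|\le\eta\}\big]\le\Phi+\sqrt n .
$$

Let $\Phi_i$ be the potential after iteration $i$ if that iteration is executed and has $\max_j\|\zeta_j\|\le\eta$. Otherwise set $\Phi_i=0$. Since $\Phi_0=n$, induction gives $\mathbb E\Phi_i\le n+T\sqrt n$. If iteration $i$ violates (G1) but not (G3), then $\Phi_i\ge\cosh\chi$. Markov's inequality, a union bound and Lemma A.5 complete the proof. ∎

### A.6 Maintaining the preconditioner

Fix $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations. Cholesky factorization, inversion and computing a basis of a column space reduce to multiplication (Bunch and Hopcroft, 1974; Ibarra et al., 1982). We use two further results.

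- **Sparse embeddings** (Cohen, 2016). There is a random matrix $\Pi$ with $\widetilde O(d)$ rows and $\widetilde O(1)$ nonzero entries per column such that, for any fixed $A$ with $d$ columns, $A^\top\Pi^\top\Pi A\approx_\eta A^\top A$ with probability at least $1-e^{-\chi}$.
- **Simultaneous iteration** (Musco and Musco, 2015, Theorem 1). Let $A\succeq0$ be $d\times d$, let $\Pi$ be a $d\times\rho$ Gaussian matrix, and take a sufficiently large $h=O(\eta^{-1}\log d)$. With probability at least $99/100$, the projector $P$ onto the orthogonal complement of the range of $A^{2h+1}\Pi$ satisfies $\|PA\|\le(1+\eta)\lambda_{\rho+1}(A)$. Eigenvalues are in decreasing order.

**Lemma A.7.** *The matrix $F$ can be maintained so that (G5) fails only on a negligible event. Outside a negligible event, initialization costs $\widetilde O(nd+d^\omega)$ and Step 5 costs $\widetilde O(d^2+d^{\omega-1/2})$ per iteration on average.*

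*Proof.* Let $S_i,F_i$ be the values after iteration $i$. First obtain $\widetilde S\approx_\eta S_i$ as a sum of $\widetilde O(d)$ rank-one matrices. For $i=0$, apply a sparse embedding to the matrix with rows $b_a^\top$. For $i\ge1$, Lemma A.4 gives $S_i\approx_{O(\eta)}S_{i-1}$. Hence Lemma A.3 applies to the current rows with $\mu_a=L\|F_{i-1}^\top b_a\|^2$, and $\sum_a\mu_a=O(Ld)$. One query of Lemma A.2 for each column of $\sqrt L\,F_{i-1}$ produces this sample in $\widetilde O(d^2)$ operations.

For $i\ge1$, let $k$ be the largest power of two dividing $i$, and put $\rho=48k^2$. If $i=0$ or $\rho\ge d$, factor $\widetilde S$ to obtain $F_i$ and $F_i^{-1}$ with $F_i^\top\widetilde SF_i=I$. This costs $\widetilde O(d^\omega)$.

Otherwise, write $F=F_{i-k}$ and $M=F^\top\widetilde SF$, and suppose $F^\top S_{i-k}F\approx_\theta I$. We construct $F_i$ with accuracy $\theta+O(\eta)$.

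*Few eigenvalues have moved.* Sum $\|p_j\|$ over the last $k$ iterations. These sums form a vector of norm at most $4\eta k$, so at most $16k^2$ of them exceed $\eta$. For every other block, (B1) and Lemma A.4 show that the values of $D_j^\top D_j$ at the two ends are related by $\approx_{O(\eta)}$.

The matrix $S^{-1}$ is the leading $d\times d$ block of $([B\ C]^\top D^\top D[B\ C])^{-1}$. Changing only the exceptional blocks therefore changes $S^{-1}$, and hence $S$, by rank at most $\rho$. By (5), changing the other blocks has relative effect $O(\eta)$. Eigenvalue interlacing gives

$$
\lambda_{\rho+1}(M)\le e^{\theta+O(\eta)},\qquad
\lambda_{\rho+1}(M^{-1})\le e^{\theta+O(\eta)} .
$$

*Finding the exceptional directions.* The matrix $E=I-F_{i-1}^\top\widetilde SF_{i-1}$ has norm $O(1/\chi)$. Thus

$$
M_-:=F^{-1}F_{i-1}(I+E+E^2+E^3)F_{i-1}^\top F^{-\top}\approx_\eta M^{-1}.
$$

Run simultaneous iteration $\chi$ times on each of $M$ and $M_-$, applying them in factored form. Let the columns of $V$ be an orthonormal basis of the sum of the resulting subspaces, and put $P=I-VV^\top$. Outside a negligible event,

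$$
PMP\preceq e^{\theta+O(\eta)}P,\qquad PM^{-1}P\preceq e^{\theta+O(\eta)}P . \tag{12}
$$

*Correcting them.* Let $M_0=MV(V^\top MV)^{-1}V^\top M$. Write matrices in blocks with respect to the range of $V$ and its complement. The only nonzero block of $M-M_0$ is

$$
M_{22}-M_{21}M_{11}^{-1}M_{12}=\big((M^{-1})_{22}\big)^{-1}.
$$

The first inequality in (12) bounds this block from above, and the second bounds it from below. Hence $M\approx_{\theta+O(\eta)}M_0+P$.

Factor $V^\top MV=\Gamma\Gamma^\top$ and set $Q=MV\Gamma^{-\top}V^\top+P$. Then $QQ^\top=M_0+P$, so $F_i=FQ^{-\top}$ satisfies $F_i^\top S_iF_i\approx_{\theta+O(\eta)}I$. The matrix $Q-I$ is available as a product of rank $\widetilde O(\rho)$, so $F_i$ and $F_i^{-1}$ follow from Woodbury's formula.

*Accuracy and cost.* Passing from $i$ to $i-k$ either reaches zero or increases the largest power of two dividing the index. A full factorization is thus reached after $O(\log2d)$ such passages. The total error is $O(\eta\log2d)=O(\chi^{-2})$, which is at most $1/\chi$.

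By block multiplication, a correction costs $\widetilde O(d^2\rho^{\omega-2})$. It occurs in at most a $1/k$ fraction of the iterations, so its average cost is $\widetilde O(d^2k^{2\omega-5})$, where $k\le\sqrt d$. Full factorizations occur in an $O(d^{-1/2})$ fraction of the iterations. Summing over $k$ proves the bound. ∎

### A.7 Proof of Theorem 3.1

**Accuracy.** By Lemmas A.5–A.7, all states are good outside a negligible event. The final point is then feasible. Let $(\beta^\star,s^\star)$ come from a minimizer of (1), and put $h=s^\star-s$. Since $C^\top z=0$, (G4), (5) and Lemma A.4 give

$$
tz^\top h=tr^\top(\beta^\star-\beta)\le\eta\|\beta^\star-\beta\|_S
\le\eta\|Dh\|\le2\eta\sum_j\|h_j\|_{s_j}.
$$

Now use $tc_j=e_j-\nabla\phi_j(s_j)-tz_j$, (G1) and (3):

$$
t\,c^\top(s-s^\star)\le\sum_j\big\{\nabla\phi_j(s_j)^\top h_j+(\chi^{-1}+2\eta)\|h_j\|_{s_j}\big\}
\le(2\nu+2)n .
$$

By the stopping rule, the gap is at most $\varepsilon$.

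**Implicit iterates.** Store $g$ and the columns of $DB$ as in Lemma A.1. Let $\Theta$ and $\Theta'$ be the running sums of $\tau$ and $\tau/t$. Represent the iterates through scalar offsets $o_a,o_a'$:

$$
\psi_a^\top Ds=\begin{cases}o_a+\Theta\widehat g_a,&a\in\mathcal A,\\ o_a+b_a^\top\beta,&a\in\mathcal Z,\end{cases}
\qquad
\psi_a^\top D^{-\top}z=\begin{cases}0,&a\in\mathcal A,\\ o_a'+\Theta'\widehat g_a,&a\in\mathcal Z.\end{cases}
$$

Step 3 changes only $\Theta$, $\Theta'$, $\beta$, $r$ and the offsets $o_a'$ with $Y_a>0$. It costs $O(d)$, plus $O(d)$ per sampled row.

To refresh block $j$, evaluate these coefficients on the groups containing $j$. Part 2 of Lemma A.1 recovers $s_j$ and $z_j$ and installs the new $D_j$, $g_j$, $D_jB_j$, $D_js_j$ and $D_j^{-\top}z_j$. Then reset the affected offsets. Only $O(\bar w)$ pairs $(\widehat g_a,b_a)$ change. Update $G$, the sum $\sum_a\widehat g_ab_a$, and two structures from Lemma A.2 that hold the $b_a$ and the $\widehat g_a$ in $4w$ slots per group. A refresh costs $\widetilde O(w^3d)$ in total.

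**Operation count.** Step 1 costs $O(d^2)$. Since independent Poisson counts add, Steps 2 and 4 need $d+O(1)$ queries to Lemma A.2. The constant part of $\mu_a$ is generated by sampling slots uniformly and discarding those outside $\mathcal Z$. The total intensity is $\widetilde O(d+w\sqrt n)$, because

$$
\operatorname{tr}(F^\top SF)=O(d),\qquad \|v\|_S\le3\eta,\qquad \tau\|g\|\le\eta .
$$

Outside a negligible event there are $\widetilde O(w\sqrt n)$ marks per iteration. The periodic refreshes add $O(\sqrt n)$ blocks per iteration on average. With Lemma A.7, the total cost is

$$
\widetilde O\Big(\ell\big\{w^4nd+\sqrt n\,(d^2+d^{\omega-1/2})\big\}\Big).
$$

This includes initialization, since $d\le3n$. For $\omega<5/2$ (Coppersmith and Winograd, 1990), use $\sqrt n\,d^2\le nd+d^3$. For $\omega=3$, use $\sqrt n\,d^{5/2}\le nd+d^4$. The algorithm aborts if it exceeds this budget or meets an undefined operation. All failure events together, including that of the coupling in Lemma A.2, have probability at most $1/n$. ∎

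## Appendix B. LogSumExp circuits and Cox regression

### B.1 Proof of Corollary 3.2

Put $M=X(R+1)+2$ and $H=2(n+1)M$. Introduce variables $u_k,\vartheta_k$ for each gate. Let $\widetilde T_k,\widetilde T_k',\widetilde O_i$ be the terms with each gate value $U_k$ replaced by $u_k$. Use the following blocks, in the order of the circuit.

- For gate $k$, require that $(\widetilde T_k-u_k,\widetilde T_k'-u_k,\vartheta_k)$ lie in
$$\{(a,a',\vartheta):-H\le a\le\log\vartheta,\ -H\le a'\le\log(1-\vartheta)\}.$$
This block has zero cost.
- For output $i$, require $\widetilde O_i\in[-H,H]$, with cost $p_i\widetilde O_i$.

For the penalty and the ball, introduce variables $v_l,h_l$ for $1\le l\le d$, with $v_0=0$. Append the blocks

$$
(\beta_l,\ v_l-v_{l-1},\ h_l)\in\{(b,e,h):b^2\le e\le R^2,\ |b|\le h\le R\}
$$

with cost $\lambda_1h_l$, followed by the block $v_d\in[0,R^2]$ with cost $\lambda v_d/2$. If there are fewer than $n$ blocks, add constant blocks.

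The function $-\log(\log\vartheta-a)-\log\vartheta$ is a 2-self-concordant barrier for $\{e^a\le\vartheta\}$ (Nesterov, 2004, §4.3.5). Adding logarithmic barriers for the linear and convex quadratic inequalities gives $\nu\le6$ for every block. There are $O(n+d)$ blocks, and the width is at most $w+3$. The blocks determine $\beta,v,h,\vartheta$, and then each $u_k$ in turn, so the matrix has full column rank.

At a feasible point, $\|\beta\|^2\le v_d\le R^2$ and $u_k\ge\log(e^{\widetilde T_k}+e^{\widetilde T_k'})$. Induction gives $u_k\ge U_k(\beta)$, so the cost is at least $J(\beta)$.

Conversely, if $\|\beta\|\le R$, induction gives $|U_k(\beta)|\le kM$. Hence the choice

$$
u_k=U_k,\qquad \vartheta_k=e^{T_k-U_k},\qquad
v_l=\sum_{l'\le l}\beta_{l'}^2,\qquad h_l=|\beta_l|
$$

is feasible and has cost $J(\beta)$.

Finally, consider the point

$$
\beta=0,\qquad u_k=kM,\qquad \vartheta_k=\tfrac12,\qquad v_l=\frac{lR^2}{2d},\qquad h_l=\frac R2 .
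$$

The first two coordinates of each gate block lie in $[-H/2,-2]$, and each output lies in $[-H/2,H/2]$. Every block is therefore at distance at least $1/(10d)$ from the boundary of its set. Translate the auxiliary variables so that this point gives $s^0$. The assumptions of Theorem 3.1 then hold with $\Omega$ polynomial in $n,d,X,R$ and $1+\lambda+\lambda_1$. Its bound is $\widetilde O((w^4(n+d)d+d^3)\ell)$.

This is the stated bound when $d\le n$. When $d>n$, the extra factor $w^4$ on $d^2$ can be avoided. No auxiliary variable joins the circuit blocks to the penalty blocks, so apply Lemma A.1 separately to the two parts, with widths $w+1$ and $3$. In Step 4, use each part's own value of $\bar w$. If $n^2\le d$, refresh every circuit block in every iteration instead of marking it. Otherwise, refresh all circuit blocks every $\lfloor\sqrt n\rfloor$ iterations and mark them with intensity factor $\sqrt n$, which is all that the proof of (G2) requires for that window length. Over $\widetilde O(\ell\sqrt d)$ iterations, the penalty part costs $\widetilde O(\ell d^2)$.

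A direct reduction bounds the remaining cost of the circuit part. Its rows of $B$ span a space of dimension at most $2n$. Compute an orthonormal basis of this space once, in $O(n^2d)\le O(d^3)$ operations, and store the rows in these coordinates. Converting a vector to or from these coordinates costs $O(nd)$. A refresh of a circuit block then costs $\widetilde O(w^3n)$, so all such refreshes cost $\widetilde O(\ell w^4n^{3/2}\sqrt d)$ in the second case and $\widetilde O(\ell w^3n^2\sqrt d)$ in the first. Both are $\widetilde O(\ell w^4nd)$. Lastly, include the at most $3n$ circuit rows with weight one in Steps 2 and 5 instead of sampling them. This adds no noise, leaves Lemma A.3 valid, and costs $O(d^2)$ per product in factored form. The total is $\widetilde O((w^4nd+d^3)\ell)$, with $d^4$ in place of $d^3$ for classical multiplication. ∎

The last two paragraphs are not needed for Cox regression, where $w=O(\log N)$.

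### B.2 Proof of Proposition 4.1 and Theorem 4.2

Sort the distinct failure times and place them at the leaves of a balanced binary tree. The failure times at which record $j$ is at risk and does not fail form an interval of leaves. Partition this interval into $O(\log N)$ tree nodes, and attach the record to those nodes. For a failure $i$, each record of $\mathcal R_i\setminus\mathcal D_i$ then occurs exactly once on the path from the root to $y_i$, and no other record occurs.

A *running value* is either empty or a term. Adding a term to an empty value returns that term. Adding it to a nonempty value creates one gate.

Traverse the tree depth first. At each node, start from the parent's running value and add $\beta^\top x_j$ for every attached record. At a leaf, the running value is the LogSumExp over $\mathcal R_i\setminus\mathcal D_i$. Build a second running value for $\mathcal D_i$. For each failure $i$ at this leaf, shift the second value by $\log\theta_i$, combine it with the first, and output the result minus $\beta^\top x_i$.

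There are $O(N\log N)$ gates and outputs. List them in order of creation. At any position, an earlier gate is still needed only if it is a running value on the current path, the second running value, or the gate feeding the current output. The width is therefore $O(\log N)$. This proves Proposition 4.1.

All terms satisfy $\|x\|\le2X$ and $|\alpha|\le\log N$. Corollary 3.2, with $p_i=1/m$ and $N\le n=O(N\log N)$, proves Theorem 4.2. ∎

### B.3 Proof of Proposition 4.3

Let all subjects enter at time zero. Subject 1 fails at time one, and the others are censored at time two. All covariate entries vanish except one entry $x_{jk}=\varsigma\in\{-1,1\}$ with $j\ge2$. Choose its position and sign uniformly. With $\theta_1=1$,

$$
\mathcal L(\beta)=\log(N-1+e^{\varsigma\beta_k}).
$$

If $\varsigma\beta_k\ge0$, the gap is at least $-\log(1-(1-e^{-1})/N)>1/(2N)$.

An algorithm that reads at most $(N-1)d/4$ entries finds the nonzero entry with probability at most $1/4$. If it does not find it, its output is independent of $\varsigma$, and it succeeds with conditional probability at most $1/2$. Its average success probability is therefore at most $5/8<2/3$. ∎

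## Appendix C. Statistical consequence

*Proof of Corollary 4.4.* Apply Theorem 4.2 with $\varepsilon=N^{-a-2k}/4$, so that $\ell=O(\log(Nd))$. Work on the event that the algorithm succeeds and the curvature assumption holds. This event has probability tending to one.

Suppose $\|\widetilde\beta_N-\widehat\beta_N\|>N^{-k}$, and let $\beta'$ be the point on the segment between them at distance $N^{-k}$ from $\widehat\beta_N$. First-order optimality on $\mathcal B$ and the Hessian bound give

$$
\mathcal L_N(\beta')-\mathcal L_N(\widehat\beta_N)\ge\tfrac12N^{-a-2k}>\varepsilon .
$$

By convexity, the gap at $\widetilde\beta_N$ is at least as large, which is a contradiction. Since $k\ge1$, the statement about limit laws follows from Slutsky's theorem. ∎
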